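# Transfer Learning for Quantum Classifiers: Optimal Information-Theoretic Bounds on the Excess Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** The embedding circuit of a binary quantum classifier can be pre-trained on a source task, leaving only the measurement to be learned on the target task. Jose and Simeone bounded the excess risk of this scheme through the largest 2-Rényi mutual information (MI) in the family of embeddings. This paper improves their bound in three ways. The MI is replaced by its measured version, which can make the bound exponentially smaller and gives the exact order of the target term for every embedding. A new pre-training rule removes the supremum over embeddings. The same rule saves a further logarithmic factor in source samples, so that a good embedding can be found with too few samples to learn the source classifier. A matching lower bound determines the minimax transfer excess risk up to universal constants. The main tool is a distribution-free lower confidence bound on the inter-class trace distance.

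## I. Introduction

A quantum classifier for classical data maps an input $x$ to a state $\rho_\theta(x)$ with a parametric quantum circuit (PQC), and then measures that state. When target-task examples are scarce, the parameter $\theta$ may be chosen using a related source task.

For fixed $\theta$, reference [2] bounds the excess risk of the learned measurement by $O(\sqrt{B_\theta/N})$. Here $N$ is the sample size and $\log_2B_\theta$ is the 2-Rényi MI between input and embedding. Jose and Simeone [1, Thm. 4.2] extend this to transfer from a source task $\mathcal S$ to a target task $\mathcal T$, obtaining

$$O\Bigg(\sqrt{\frac{\sup_\theta B^{\mathcal T}_\theta}{N^{\mathcal T}}}\Bigg)+O\Bigg(\frac{\mathfrak R^{\mathcal S}_{\Theta,\mathcal M}+\sqrt{\sup_\theta B^{\mathcal S}_\theta}}{\sqrt{N^{\mathcal S}}}\Bigg)+D^{ST},\tag{1}$$

where $D^{ST}$ is a task dissimilarity and $\mathfrak R^{\mathcal S}_{\Theta,\mathcal M}$ is the joint Rademacher complexity of embeddings and measurements.

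In this paper, we keep the data model and the two-stage scheme of [1], and change the pre-training criterion. Our main result is a bound that is never worse than (1), up to constants. For a family, or a net, of $2^d$ embeddings it gives

$$O\Bigg(\sqrt{\frac{Q^{\mathcal T}_{\hat\theta}}{N^{\mathcal T}}}\Bigg)+O\Bigg(\sqrt{\frac{d+\min\{Q_*,\ B_*/\ln(e+B_*/d)\}}{N^{\mathcal S}}}\Bigg)+D^{ST}.\tag{2}$$

Here $\log_2Q_\theta\le\log_2B_\theta$ is the *measured* 2-Rényi MI, and $\hat\theta$ is the pre-trained parameter. The source quantities $Q_*$ and $B_*$ are evaluated at a best embedding only. States may be mixed, and the learner need not know any of these quantities. We also prove matching lower bounds.

Among related works, the review [3] retains the MI of [2]. Other bounds count trainable gates [4], [5] or use parameter norms [6], and dimension-based bounds for learning measurements appear in [7], [8]. Classical transfer bounds [9]–[11] pay for learning the source predictor, which can cost $B_*$ samples. For classical distributions, the Bayes error is known to be cheaper to estimate than to attain, by a logarithmic factor [12]–[14]. References [15], [16] study related estimation problems from physical copies of a state, which is a different observation model. An accurate estimate does not suffice for (2). We need a score that overrates none of exponentially many embeddings, however large their MI. Our construction borrows Rademacher penalization [17], extrapolation over sample sizes (see [18]), and the use of analytic continuation in estimation (see [19]).

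Sec. II states the problem, Sec. III constructs the score, Sec. IV gives the risk bounds, and Sec. V discusses examples. Proofs are in the appendices.

## II. Problem Formulation

### A. Classification with a Fixed Embedding

A task $\mathcal A\in\{\mathcal S,\mathcal T\}$ is an unknown distribution $p^{\mathcal A}(c,x)$ of a label $c\in\{0,1\}$ and an input $x$ from a finite set. The learner receives $N^{\mathcal A}$ i.i.d. examples, independently for the two tasks. As in [1], the finite-dimensional density matrices $\rho_\theta(x)$, $\theta\in\Theta$, are known.

Define the signed state $Z=(-1)^c\rho_\theta(x)$, its mean $A^{\mathcal A}_\theta$, and its sample mean $\hat A^{\mathcal A}_\theta$. A binary measurement $M=\{M_0,M_1\}$ has expected risk

$$\mathcal R^{\mathcal A}_{\theta,M}=1-\mathbb E\,\mathrm{Tr}(M_c\rho_\theta(x))=\tfrac12-\tfrac12\mathrm{Tr}\big((M_0-M_1)A^{\mathcal A}_\theta\big).$$

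Its minimum over $M$ is $\mathcal R^{\mathcal A}_\theta=\frac12-\frac12\|A^{\mathcal A}_\theta\|_1$. The empirical Helstrom measurement $\widehat M^{\mathcal A}_\theta$ minimizes the same expression with $\hat A^{\mathcal A}_\theta$ in place of $A^{\mathcal A}_\theta$.

### B. Transfer Learning

Pre-training selects $\hat\theta$ from the source data. The *transfer excess risk* is

$$\Delta\mathcal R^{\mathcal S\to\mathcal T}=\mathcal R^{\mathcal T}_{\hat\theta,\widehat M^{\mathcal T}_{\hat\theta}}-\inf_\theta\mathcal R^{\mathcal T}_\theta .$$

Let $\mathcal E^{\mathcal A}_\theta=\mathcal R^{\mathcal A}_\theta-\inf_{\theta'}\mathcal R^{\mathcal A}_{\theta'}$. Following [1], the tasks are *$D^{ST}$-dissimilar* if

$$\mathcal E^{\mathcal T}_\theta\le\mathcal E^{\mathcal S}_\theta+D^{ST}\quad\text{for all }\theta\in\Theta.\tag{3}$$

With independent uniform signs $\sigma_j$, the joint complexity in (1) equals

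$$\mathfrak R^{\mathcal S}_{\Theta,\mathcal M}=\frac1{2\sqrt{N^{\mathcal S}}}\,\mathbb E\sup_\theta\Big\|\sum_j\sigma_jZ_j\Big\|_1 .$$

We omit task and parameter indices when they are fixed. The letter $C$ and the symbols $\lesssim,\asymp$ involve universal constants only.

## III. On Certifying the Quality of an Embedding

The rule in [1] maximizes $\|\hat A^{\mathcal S}_\theta\|_1$, which is biased upwards for embeddings with large MI. This section constructs replacements whose bias is small and never positive.

### A. Preliminaries

The MI used in [1], [2] is the logarithm of

$$B_\theta=\Big(\mathrm{Tr}\sqrt{\mathbb E\,\rho_\theta(x)^2}\Big)^2 .$$

For a full-rank state $\omega=\sum_i\omega_i|i\rangle\langle i|$, put

$$\|H\|_\omega^2=\sum_{i,j}\frac{2|\langle i|H|j\rangle|^2}{\omega_i+\omega_j},\qquad Q_\theta=\inf_\omega\mathbb E\,\|\rho_\theta(x)\|^2_\omega .$$

By [20], $\log_2\|\rho\|_\omega^2$ is the largest 2-Rényi divergence between the outcome distributions of a measurement on $\rho$ and on $\omega$. We therefore call $\log_2Q_\theta$ the measured 2-Rényi MI.

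**Lemma 3.1.** We have $Q\le B\le\operatorname{rank}\mathbb E\rho(x)$. Every Hermitian $H$ satisfies $\|H\|_1\le\|H\|_\omega$ (see [21]). Both $\mathbb E\|\hat A-A\|_1$ and $\mathbb E\|N^{-1}\sum_j\sigma_jZ_j\|_1$ are at most $\sqrt{Q/N}$.

*Proof:* See Appendix A.

### B. The Tagged Trace Norm

**Definition 3.1.** Given Hermitian matrices $H_1,\dots,H_k$ with weights $p_i\ge0$, and $t>0$, the *tagged trace norm* is

$$\Phi(t)=\Big\|\sum_iH_i\otimes|v_i\rangle\langle v_i|\Big\|_1-t\sum_i\|H_i\|_1,\qquad|v_i\rangle=\sqrt{p_i}\,|0\rangle+\sqrt t\,|i\rangle .$$

We write $T_m(t)$ for its value on the first $m$ signed examples, with weights $1/m$.

The ancilla partly records which example was drawn. This smooths the dependence on $m$, and allows extrapolation towards $m=\infty$ and then towards $t=0$.

For even $L$ with $2\le L\le N/2$, and $j=1,\dots,L$, set

$$z_j=L+j,\qquad m_j=z_j\lfloor N/(2L)\rfloor,\qquad\tau=\frac{10^8}{LN},$$

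$$\beta_j=\prod_{i\ne j}\frac{z_j}{z_j-z_i},\qquad\pi_j=\prod_{i\ne j}\frac{z_i+z_j}{z_i-z_j},\qquad\alpha_j\propto\frac{\pi_j}{z_j^2-1},$$

normalized so that $\sum_j\alpha_j=1$. Define

$$F_L=\sum_{j,l}\alpha_j\beta_l\,T_{m_l}(\tau z_j^2),\qquad F_0=\|\hat A\|_1 .$$

Let $F_L^\circ$ be the average of $F_L(\sigma_1Z_1,\dots,\sigma_NZ_N)$ over the signs. Our statistics are

$$G_0=F_0-2F_0^\circ,\qquad G_L=F_L-9F_L^\circ\quad(L\ge2).$$

### C. One-Sided Estimates of the Trace Distance

**Theorem 3.1.** For every embedding, every task, and every even $L$ with $0\le L\le N/2$,

$$0\le\|A\|_1-\mathbb EG_L\le\begin{cases}2\sqrt{Q/N},&L=0,\\[2pt]10^6\sqrt{B/(LN)},&L\ge2.\end{cases}$$

Moreover, replacing one example changes $G_L$ by at most $6\cdot10^{7L}/N$.

*Proof:* See Appendix B.

The case $L=0$ is ordinary Rademacher penalization. For $L\ge2$, the bias bound is what one would expect from $LN$ examples. Reference [14] observes that training and test errors, whose biases have a fixed sign, both miss the logarithmic gain. Theorem 3.1 shows that a fixed sign is not itself an obstacle.

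## IV. Information-Theoretic Bounds on the Transfer Excess Risk

### A. Excess Risk for a Fixed Embedding

We first show that the measured MI is the right quantity for the target phase, embedding by embedding.

**Theorem 4.1.** Fix $\theta$.

(a) The excess risk $\mathcal R_{\theta,\widehat M_\theta}-\mathcal R_\theta$ has mean at most $\frac12\sqrt{Q_\theta/N}$. With probability at least $1-\delta$, it is at most $\frac12\sqrt{Q_\theta/N}+\sqrt{2\ln(1/\delta)/N}$.

(b) Fix any input marginal with $Np(x)\ge1$ on its support. For every rule that learns a measurement, some conditional law $p(c|x)$ makes the mean excess risk at least $\frac1{70}\sqrt{Q_\theta/N}$.

*Proof:* See Appendix A.

### B. Upper Bound for Certified Pre-Training

Fix a finite set $\Theta_0\subseteq\Theta$ and $\delta\in(0,1)$, and let $h=\ln(8|\Theta_0|/\delta)$. Using the source data, with $N=N^{\mathcal S}$, define

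$$r_L=10^{7L}\sqrt{\frac{18(L+1)h}N},\qquad\hat r=2\,\mathbb E_\sigma\max_{\theta\in\Theta_0}\Big\|\frac1N\sum_j\sigma_jZ_j\Big\|_1+\sqrt{\frac{18\ln(8/\delta)}N}.$$

We choose $\hat\theta\in\Theta_0$ to maximize the score

$$s(\theta)=\max\Big\{F_0(\theta)-\hat r,\ \max_{L\text{ even},\ 0\le L\le N/2}\big(G_L(\theta)-r_L\big)\Big\}.\tag{4}$$

**Theorem 4.2 (main result).** Let

$$K_\theta=\min\Big\{h+Q^{\mathcal S}_\theta,\ \ h+\frac{B^{\mathcal S}_\theta}{\ln(e+B^{\mathcal S}_\theta/h)},\ \ (\mathfrak R^{\mathcal S}_{\Theta,\mathcal M})^2+\ln\frac8\delta\Big\}.$$

For any $D^{ST}$ satisfying (3), with probability at least $1-\delta$,

$$\Delta\mathcal R^{\mathcal S\to\mathcal T}\le\frac12\sqrt{\frac{Q^{\mathcal T}_{\hat\theta}}{N^{\mathcal T}}}+\sqrt{\frac{2\ln(8/\delta)}{N^{\mathcal T}}}+D^{ST}+\mathcal E^{\mathcal S}_{\hat\theta},\tag{5}$$

$$\mathcal E^{\mathcal S}_{\hat\theta}\le\min_{\theta\in\Theta_0}\Big\{\mathcal E^{\mathcal S}_\theta+C\sqrt{K_\theta/N^{\mathcal S}}\Big\}.\tag{6}$$

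*Proof:* See Appendix C.

For infinite $\Theta$, take $\Theta_0$ to be an $(N^{\mathcal S})^{-1/2}$-net for the distance $\max_x\frac12\|\rho_\theta(x)-\rho_{\theta'}(x)\|_1$. Such a finite net always exists, and it contains a point with $\mathcal E^{\mathcal S}_\theta\le(N^{\mathcal S})^{-1/2}$. The third entry of $K_\theta$ then recovers (1), and the first two give (2).

For a PQC with $g$ trainable Pauli rotations, a grid of angles gives $h=O(g\ln(2gN^{\mathcal S})+\ln(1/\delta))$. If $h\le B_*^{0.99}$ and $I=\log_2B_*$, then $O(2^I/(I\varepsilon^2))$ source examples suffice for $\mathcal E^{\mathcal S}_{\hat\theta}\le\varepsilon$. Bound (1) asks for order $\sup_\theta B^{\mathcal S}_\theta/\varepsilon^2\ge2^I/\varepsilon^2$.

### C. The Minimax Transfer Excess Risk

Fix integers $Q,B,N^{\mathcal T}\ge2$ and $d,N^{\mathcal S}\ge1$, and a real $D\ge0$. Call a pair of tasks *admissible* if it is $D$-dissimilar and satisfies $Q^{\mathcal T}_\theta\le Q$ and $B^{\mathcal S}_\theta\le B$ for all $\theta$.

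For a given family, consider the smallest target excess risk that a learner can guarantee with probability $9/10$ on every admissible pair. The learner may use both data sets in any way. Let $\Delta^*$ be the supremum of this value over families with $|\Theta|\le2^d$.

**Theorem 4.3.**

$$\Delta^*\asymp\min\Bigg\{1,\ \sqrt{\frac Q{N^{\mathcal T}}}+\min\Bigg\{\sqrt{\frac d{N^{\mathcal T}}},\ D+\sqrt{\frac{d+B/\ln(e+B/d)}{N^{\mathcal S}}}\Bigg\}\Bigg\}.$$

The rate is attained by rule (4) followed by a validation step, without knowledge of $Q$, $B$ or $D$.

*Proof:* See Appendix D.

## V. Examples and Discussion

*Measured MI.* Let $x=(i,\pm)$ be uniform, with $1\le i\le k$. Embed it as $\sqrt{1-a}\,|0\rangle\pm\sqrt a\,|i\rangle$, where $a=k^{-1/2}$. Then $B=(\sqrt{1-a}+\sqrt{ak})^2\ge\sqrt k$. The state $\omega=\mathrm{diag}(\frac12,\frac1{2k},\dots,\frac1{2k})$ gives

$$Q\le2(1-a)^2+8a(1-a)+2ka^2\le6 .$$

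The target sample size required by (1) is thus exponential in the number of qubits, while that required by (5) is constant.

*The pre-training rule must change.* Let both tasks have input $x=(i,b)$ uniform on $\{1,\dots,k\}\times\{0,1\}$, with $c=b$ with probability $3/4$ given $x$. Take $\rho_0(x)=|i\rangle\langle i|$ and $\rho_1(x)=|b\rangle\langle b|$.

The norm $\|\hat A_0\|_1$ is at least the fraction of examples whose value $i$ occurs once. For $N^{\mathcal S}\le k/4$, its mean is therefore at least $3/4$, whereas $\|\hat A_1\|_1\to1/2$. By concentration, for $1\ll N^{\mathcal S}\le k/4$ the rule of [1] selects $\theta=0$ with high probability and has excess risk $1/4$. By (6), rule (4) selects $\theta=1$ from $O(\ln(2/\delta))$ examples, for every $k$.

*The role of $d$.* Lemma 4.1 of [1] states that $\mathfrak R_{\Theta,\mathcal M}$ is at most the Hilbert space dimension for layered PQCs. This would make $d$ unnecessary, but it fails under repeated encoding.

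Take one qubit and $x$ uniform on $\{1,\dots,d\}$. In layer $l=1,\dots,d+1$, apply a Hadamard gate if $l\in\{x,x+1\}$, and then the Pauli gate $\mathsf Z^{\theta_l}$, where $\theta_l\in\{0,1\}$ and $\theta_{d+1}=0$. The output is $|\theta_x\rangle\langle\theta_x|$. If $d\ge N^2$, the sampled inputs are distinct with probability at least $1/2$, so $\mathfrak R_{\Theta,\mathcal M}\ge\sqrt N/4$. Bound (1) itself does not rely on that lemma.

*Limitations.* The constants for $L\ge2$ are very large and have not been optimized, and we make no claim about the computational cost of (4). The source term is shown to be optimal in the worst case over families, rather than for each family. We do not know whether the logarithmic gain persists with $Q^{\mathcal S}_\theta$ in place of $B^{\mathcal S}_\theta$.

## Appendix A: Proofs of Lemma 3.1 and Theorem 4.1

Two standard facts are used throughout the appendices.

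- *McDiarmid's inequality.* If changing one of $N$ independent arguments changes $f$ by at most $b/N$, then each of $\pm(f-\mathbb Ef)$ exceeds $b\sqrt{s/(2N)}$ with probability at most $e^{-s}$.
- *Symmetrization.* For any finite set of parameters, $\mathbb E\max_\theta\|\hat A_\theta-A_\theta\|_1\le2\,\mathbb E\max_\theta\|N^{-1}\sum_j\sigma_jZ_j\|_1$.

**Lemma 3.1.** Let $V=\mathbb E\rho(x)^2$. The inequality $2/(a+b)\le(1/a+1/b)/2$ gives $\mathbb E\|\rho(x)\|_\omega^2\le\mathrm{Tr}(V\omega^{-1})$. Taking $\omega\propto\sqrt V+\varepsilon I$ and $\varepsilon\to0$ yields $Q\le B$. Cauchy–Schwarz and $\mathrm{Tr}\,V\le1$ give the rank bound.

For $S=\operatorname{sign}H$, Cauchy–Schwarz in the eigenbasis of $\omega$ gives

$$\|H\|_1=\mathrm{Tr}(SH)\le\sqrt{\mathrm{Tr}(\omega S^2)}\,\|H\|_\omega\le\|H\|_\omega .$$

The last claim follows by computing second moments in the Hilbert norm $\|\cdot\|_\omega$. ∎

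**Theorem 4.1(a).** Let $S$ and $\hat S$ be the operators $M_0-M_1$ of the true and empirical Helstrom measurements. Since $\mathrm{Tr}((S-\hat S)\hat A)\le0$, the excess risk is at most

$$\tfrac12\mathrm{Tr}\big(S(A-\hat A)\big)+\tfrac12\|A-\hat A\|_1 .$$

The first term has mean zero. Apply Lemma 3.1, and McDiarmid's inequality with $b=2$. ∎

**Theorem 4.1(b).** We use the noncommutative Khintchine inequality of Lust-Piquard and Pisier, with the constant of [22]:

$$\mathbb E\Big\|\sum_x\sigma_xH_x\Big\|_1\ge\frac1{\sqrt3}\inf_{H_x=a_x+b_x}\mathrm{Tr}(P+P'),$$

where $P=(\sum_xa_x^\dagger a_x)^{1/2}$ and $P'=(\sum_xb_xb_x^\dagger)^{1/2}$.

Take $H_x=\sqrt{p(x)}\rho(x)$, any decomposition, and $\omega\propto P+P'+\varepsilon I$. Entrywise,

$$\frac{|a_{ij}+b_{ij}|^2}{\omega_i+\omega_j}\le\frac{|a_{ij}|^2}{\omega_j}+\frac{|b_{ij}|^2}{\omega_i}.$$

Hence $Q\le2\,\mathrm{Tr}(\omega^{-1}(P^2+P'^2))$, and $\varepsilon\to0$ gives $Q\le2(\mathrm{Tr}(P+P'))^2$. Therefore $\mathbb E\|\sum_x\sigma_xH_x\|_1\ge\sqrt{Q/6}$.

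Draw the conditional law at random by setting $\mathbb E[(-1)^c|x]=\sigma_x\eta_x$, where $\eta_x=1/(7\sqrt{Np(x)})$. Then $A=\sum_x\sigma_xH_x/(7\sqrt N)$. Given the sampled inputs, the posterior means $\xi_x=\mathbb E[\sigma_x|\text{data}]$ are independent and centered. If $x$ occurs $n_x$ times, and $P_\pm$ are the two possible laws of its labels, then

$$\mathbb E[\xi_x^2|n_x]=\sum\frac{(P_+-P_-)^2}{2(P_++P_-)}\le\sum\big(\sqrt{P_+}-\sqrt{P_-}\big)^2=2\big(1-(1-\eta_x^2)^{n_x/2}\big)\le2n_x\eta_x^2 .$$

So $\mathbb E\xi_x^2\le2/49$, and Lemma 3.1 gives $\mathbb E\|\sum_x\xi_xH_x\|_1\le\sqrt{2Q}/7$. The Bayes excess risk of any rule is at least

$$\tfrac12\Big(\mathbb E\|A\|_1-\mathbb E\big\|\mathbb E[A|\text{data}]\big\|_1\Big)\ge\frac1{14}\Big(\frac1{\sqrt6}-\frac{\sqrt2}7\Big)\sqrt{\frac QN}\ge\frac1{70}\sqrt{\frac QN}.\qquad∎$$

## Appendix B: Proof of Theorem 3.1

Let $\phi(t)$ be the tagged trace norm of the values of $Z$, weighted by their probabilities. Let $\phi^\circ(t)$ be the same for $\sigma Z$. Write $\operatorname{Re}M=(M+M^\dagger)/2$. For $u,t>0$ and Hermitian $H$, put

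$$Y(H)=iuH(I+iutH)^{-1}.$$

Diagonalizing $H$ shows that

$$\operatorname{Re}Y=tY^\dagger Y=tYY^\dagger\preceq u^2tH^2,\qquad\|Y\|\le1/t,\qquad Y(-H)=Y(H)^\dagger.\tag{7}$$

Set $R=\mathbb E\operatorname{Re}Y(Z)$, and let $d\mu=\frac2\pi u^{-2}du$ on $(0,\infty)$.

### A. Dependence on the Tag Strength

**Lemma B.1.** Every tagged trace norm satisfies

$$\Phi(t)=\int\ln\Big|\det\Big(I+\sum_ip_iY(H_i)\Big)\Big|\,d\mu.\tag{8}$$

There is a positive measure $\varrho$ on $(0,\infty)$ such that

$$\phi(t)=\|A\|_1+\int\frac t{t+s}\,\varrho(ds).\tag{9}$$

Furthermore,

$$0\le\phi(t)-\|A\|_1\le2\phi^\circ(t),\qquad\phi^\circ(t)\le2\sqrt{tB}.\tag{10}$$

*Proof of (8).* Let $\mathbf H=\bigoplus_iH_i$, and let $J$ be the block column with entries $\sqrt{p_i}\,I$. The operator $M=\sum_iH_i\otimes|v_i\rangle\langle v_i|$ has the same nonzero eigenvalues as $\mathbf H(t+JJ^\dagger)$. Therefore

$$\det(I+iuM)=\det(I+iut\mathbf H)\,\det\Big(I+\sum_ip_iY(H_i)\Big).$$

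Now apply $|a|=\int\ln|1+iua|\,d\mu$ to the eigenvalues of $M$ and of $t\mathbf H$.

*Proof of (9).* Restrict to the range of $\mathbf H$, and let $\Gamma\succeq0$ be the compression of $JJ^\dagger$. For $t\in\mathbb C\setminus(-\infty,0]$, a unit eigenvector $y$ of $\mathbf H(t+\Gamma)$ with eigenvalue $\lambda$ satisfies

$$t+y^\dagger\Gamma y=\lambda\,y^\dagger\mathbf H^{-1}y.$$

Thus $\lambda=a(t+b)$ with $a$ real and nonzero, and $b\ge0$. In particular, $\operatorname{Re}(\lambda/\sqrt t)$ is nonzero and has the sign of $a$.

The spectral projections of $\mathbf H(t+\Gamma)/\sqrt t$ for the left and right half-planes are consequently holomorphic in $t$. So is

$$\psi(t)=\sum_\lambda\operatorname{sign}\big(\operatorname{Re}(\lambda/\sqrt t)\big)\,\lambda .$$

Each summand equals $|a|(t+b)$. Hence $\psi$ preserves the upper half-plane, and $\psi(t)=\|M\|_1$ for $t>0$.

By [23, Thm. 6.2], a function that is holomorphic on the slit plane, nonnegative on $(0,\infty)$, and preserves the upper half-plane has the form $a_0+a_1t+\int\frac t{t+s}\varrho(ds)$ with $\varrho\ge0$. Here $a_0=\psi(0+)=\|A\|_1$ and $a_1=\lim_{t\to\infty}\psi(t)/t=\|\mathbf H\|_1$. This proves (9).

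*Proof of (10).* By (7) and (8), $\phi^\circ(t)=\int\ln\det(I+R)\,d\mu$. Since $R\preceq u^2t\,\mathbb EZ^2$, this is at most $2\sqrt{tB}$.

Write $M=A\otimes|0\rangle\langle0|+M_0$. Let $M'$ be the tagged operator of the family $\{\pm H_i\}$, with weight $2p_i$ and tag $|i_\pm\rangle$ for each member. Apply the isometry $|0\rangle\mapsto(|0_+\rangle+|0_-\rangle)/\sqrt2$, and discard the blocks connecting the $+$ and $-$ sectors. The result is $M_0\oplus(-M_0)$, so $2\|M_0\|_1\le\|M'\|_1$. By the triangle inequality and (8),

$$\phi(t)-\|A\|_1\le\|M_0\|_1-t\|\mathbf H\|_1\le\tfrac12\int\ln\det(I+4R)\,d\mu\le2\phi^\circ(t).$$

Nonnegativity follows from (9). ∎

### B. Dependence on the Sample Size

**Lemma B.2.** Fix $u,t>0$ and an even $L\ge2$. Let $Y_j=Y(Z_j)$ and $\bar Y=m^{-1}\sum_{j\le m}Y_j$. There is a polynomial $P$ of degree less than $L$, independent of $m$, with $P(0)=\ln|\det(I+\mathbb EY_1)|$, such that for all $m\ge4L/t$,

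$$\Big|\mathbb E\ln|\det(I+\bar Y)|-P(1/m)\Big|\le3\Big(\frac{4eL}{mt}\Big)^{L/2}\ln\det(I+R).$$

*Proof.* Put

$$W=\bar Y-\mathbb EY_1,\qquad U_s=(I+\mathbb EY_1+sW)^{-1},\qquad\Sigma=I+R,\qquad\hat\Sigma=I+\operatorname{Re}\bar Y.$$

Also let $\kappa=1/(mt)$ and $\nu=\mathrm{Tr}(R\Sigma^{-1})$. Note that $\nu\le\ln\det(I+R)$.

*Step 1: expansion.* We have

$$\ln|\det(I+\bar Y)|-\ln|\det(I+\mathbb EY_1)|=\operatorname{Re}\int_0^1\mathrm{Tr}(U_sW)\,ds,$$

and the resolvent identity gives

$$U_sW=\sum_{l=1}^{L-1}(-s)^{l-1}(U_0W)^l+(-s)^{L-1}U_sW(U_0W)^{L-1}.$$

Expand $\mathbb E\,\mathrm{Tr}(U_0W)^l$ according to which sample indices coincide. Partitions with a singleton contribute zero. Any other partition has $b\le l/2$ blocks, and contributes a constant times $m^{-l}m(m-1)\cdots(m-b+1)$. The sum is therefore a polynomial in $1/m$ of degree less than $l$, with no constant term. This defines $P$.

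*Step 2: remainder.* Let $w_1\ge w_2\ge\cdots$ be the singular values of $\tilde W=\Sigma^{-1/2}W\Sigma^{-1/2}$. Let $e_1\ge e_2\ge\cdots$ be the eigenvalues of $\Sigma^{1/2}\hat\Sigma^{-1}\Sigma^{1/2}$. The inverse of $\Sigma^{1/2}U_s\Sigma^{1/2}$ has Hermitian part

$$\Omega_s=(1-s)I+s\,\Sigma^{-1/2}\hat\Sigma\,\Sigma^{-1/2}.$$

Hence $\Sigma^{1/2}U_s\Sigma^{1/2}=\Omega_s^{-1/2}C_s\Omega_s^{-1/2}$ with $\|C_s\|\le1$. Horn's inequality for singular values, $|\mathrm{Tr}(M_1\cdots M_r)|\le\sum_i\prod_k\mathsf s_i(M_k)$, bounds the remainder by

$$\sum_iw_i^L\int_0^1\frac{ds}{1-s+s/e_i}\le\sum_i\sqrt{e_i}\,w_i^L\le\sum_iw_i^L+\Big(\sum_i(e_i-1)_+\Big)^{1/2}\Big(\sum_iw_i^{2L}\Big)^{1/2}.\tag{11}$$

The first inequality holds because the logarithmic mean dominates the geometric mean.

*Step 3: the eigenvalues $e_i$.* These are also the eigenvalues of $\hat\Sigma^{-1/2}\Sigma\hat\Sigma^{-1/2}\preceq I+\hat\Sigma^{-1/2}R\hat\Sigma^{-1/2}$. Thus $\sum_i(e_i-1)_+\le\mathrm{Tr}(R\hat\Sigma^{-1})$.

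We use an exchangeability argument as in [24]. With a fresh example, let $\hat\Sigma_+=\hat\Sigma+\operatorname{Re}Y_{m+1}/m$. Since $\kappa\le1$, we have $\hat\Sigma_+\preceq2\hat\Sigma$. Therefore

$$\mathbb E\,\mathrm{Tr}(R\hat\Sigma^{-1})\le2\,\mathbb E\,\mathrm{Tr}\big((\operatorname{Re}Y_{m+1})\hat\Sigma_+^{-1}\big)=\frac{2m}{m+1}\mathbb E\,\mathrm{Tr}(I-\hat\Sigma_+^{-1})\le2\nu .$$

The last step is Jensen's inequality, with $\mathbb E\hat\Sigma_+=I+\frac{m+1}mR$.

*Step 4: the singular values $w_i$.* By (7), $\tilde W$ is a sum of independent centered matrices $\zeta_j$ with $\|\zeta_j\|\le2\kappa$. Both $\sum_j\mathbb E\zeta_j^\dagger\zeta_j$ and $\sum_j\mathbb E\zeta_j\zeta_j^\dagger$ are at most $\kappa R\Sigma^{-1}$.

For independent centered Hermitian $D_j$ and $\lambda>0$ with $\lambda\|D_j\|\le1$, the matrix Bernstein bound [25, Lemmas 3.4 and 6.7] gives

$$\mathbb E\,\mathrm{Tr}\exp\Big(\lambda\sum_jD_j\Big)\le\mathrm{Tr}\exp\Big(\lambda^2\sum_j\mathbb ED_j^2\Big).$$

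Apply it to the Hermitian dilations of the $\zeta_j$. For $\lambda\le1/(2\kappa)$,

$$\mathbb E\sum_i(\cosh\lambda w_i-1)\le\mathrm{Tr}\big(e^{\lambda^2\kappa R\Sigma^{-1}}-I\big)\le\nu e^{\lambda^2\kappa}.$$

For even $p\le2L$, the choice $\lambda=\sqrt{p/(2\kappa)}$ is allowed because $4L\kappa\le1$. It gives $\mathbb E\sum_iw_i^p\le\nu(2ep\kappa)^{p/2}$.

By Cauchy–Schwarz and Steps 3 and 4, the mean of (11) is at most $(1+\sqrt2)\,\nu\,(4eL\kappa)^{L/2}$. ∎

### C. The Extrapolation Weights

**Lemma B.3.** Every polynomial $P$ of degree less than $L$ satisfies $\sum_l\beta_lP(1/m_l)=P(0)$. For real $y$,

$$\frac1{1+y^2}\le\sum_j\frac{\alpha_jz_j^2}{z_j^2+y^2}\le\frac4{1+y^2}.\tag{12}$$

Moreover, $\sum_l|\beta_l|\le(4e)^L$ and $\sum_j|\alpha_j|z_j^2\le(8e)^L$.

*Proof.* The first claim is Lagrange interpolation. Define

$$\Pi(z)=\prod_j\frac{z_j+z}{z_j-z},\qquad\chi(z)=\frac{\Pi(z)+\Pi(-z)}2,\qquad\Psi(z)=\frac{\chi(1)-\chi(z)}{(\chi(1)-1)(1-z^2)}.$$

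The product telescopes to $\Pi(1)=2(2L+1)/(L+1)\ge3$, so $\chi(1)\ge5/3$. The rational function $\Psi$ is even and vanishes at infinity. Its only poles are simple ones at $\pm z_j$. Comparing residues gives

$$\Psi(z)=\sum_j\frac{2\pi_j}{(\chi(1)-1)(z_j^2-1)}\cdot\frac{z_j^2}{z_j^2-z^2}.$$

Since $\Psi(0)=1$, the coefficients are the $\alpha_j$, and $|\alpha_j|z_j^2\le4|\pi_j|$. As $|\Pi(iy)|=1$, we have $\chi(iy)\in[-1,1]$, which gives (12).

The two sums are bounded using $z_j\le2L$ together with

$$\sum_j\prod_{i\ne j}|z_i-z_j|^{-1}=\frac{2^{L-1}}{(L-1)!},\qquad\frac{L^{L-1}}{(L-1)!}\le e^L.\qquad∎$$

### D. Conclusion

For $L=0$, symmetrization gives $\mathbb EG_0\le\|A\|_1$. Jensen's inequality and Lemma 3.1 give the other bound. One example changes each of $F_0$ and $F_0^\circ$ by at most $2/N$.

Let $L\ge2$ and $t_j=\tau z_j^2$. Since $N/4\le m_l\le N$, we have $m_lt_j\ge10^8L/4$. Combine Lemma B.2 over $l$ with the weights $\beta_l$, and then integrate using (8):

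$$\Big|\sum_l\beta_l\,\mathbb ET_{m_l}(t_j)-\phi(t_j)\Big|\le3\,(16e/10^8)^{L/2}\phi^\circ(t_j).$$

Representation (9) for $\sigma Z$ gives $\phi^\circ(t_j)\le z_j^2\phi^\circ(\tau)$, and so Lemma B.3 yields

$$\Big|\mathbb EF_L-\sum_j\alpha_j\phi(t_j)\Big|\le3\Big(32e^2\sqrt{16e/10^8}\Big)^L\phi^\circ(\tau)\le0.1\,\phi^\circ(\tau),$$

where the right side of the previous display is multiplied by $\sum_l|\beta_l|\le(4e)^L$, since it bounds the remainder at each single $m_l$.

By (9) and (12) with $y^2=s/\tau$, the quantity $\sum_j\alpha_j\phi(t_j)-\|A\|_1$ lies between one and four times $\phi(\tau)-\|A\|_1$. The same argument applies to $\sigma Z$, which has mean zero and the same matrix $R$. Using (10),

$$-0.1\,\phi^\circ(\tau)\le\mathbb EF_L-\|A\|_1\le8.1\,\phi^\circ(\tau),\qquad0.9\,\phi^\circ(\tau)\le\mathbb EF_L^\circ\le4.1\,\phi^\circ(\tau).$$

Hence

$$0\le\|A\|_1-\mathbb EG_L\le37\phi^\circ(\tau)\le74\sqrt{\tau B}\le10^6\sqrt{B/(LN)}.$$

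Finally, since $\|Z_j\|_1=1$, one example changes $T_{m_l}(t_j)$ by at most $2(1/m_l+t_j)\le4t_j$. It therefore changes $G_L$ by at most $40\tau(32e^2)^L\le6\cdot10^{7L}/N$. ∎

## Appendix C: Proof of Theorem 4.2

Write $N=N^{\mathcal S}$. By Theorem 3.1 and McDiarmid's inequality, $|G_L(\theta)-\mathbb EG_L(\theta)|\le r_L$ for all $L$ and all $\theta\in\Theta_0$, except with probability

$$2|\Theta_0|\sum_{L\text{ even}}e^{-(L+1)h}\le3\delta/8 .$$

By symmetrization and McDiarmid's inequality, each of the following fails with probability at most $\delta/8$:

$$\max_{\theta\in\Theta_0}\|\hat A_\theta-A_\theta\|_1\le\hat r,\qquad\hat r\le\frac{4\mathfrak R^{\mathcal S}_{\Theta,\mathcal M}+5\sqrt{2\ln(8/\delta)}}{\sqrt N}.$$

On the intersection of these events, $s(\theta)\le\|A_\theta\|_1$ for every $\theta\in\Theta_0$. Thus $\|A_{\hat\theta}\|_1\ge s(\hat\theta)\ge s(\theta)$, that is,

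$$\mathcal E^{\mathcal S}_{\hat\theta}\le\mathcal E^{\mathcal S}_\theta+\tfrac12\big(\|A_\theta\|_1-s(\theta)\big).$$

The gap $\|A_\theta\|_1-s(\theta)$ is at most each of

$$2\hat r,\qquad2\sqrt{Q_\theta/N}+2r_0,\qquad10^6\sqrt{B_\theta/(LN)}+2r_L\quad(2\le L\le N/2).$$

The first two give the third and first entries of $K_\theta$.

For the second entry, let $b=B_\theta/h$, and let $L$ be the largest even integer with $(2\cdot10^7)^{4L}\le e+b$. If $L=0$, then $Q_\theta\le B_\theta\lesssim h$, and the first entry suffices. Otherwise $L\asymp\ln(e+b)$, and

$$r_L\le(e+b)^{1/4}\sqrt{\frac{18h}N}\lesssim\sqrt{\frac{B_\theta}{N\ln(e+b)}}.$$

This proves the claim when $L\le N/2$. When $L>N/2$, we have $r_L\ge1$, and the claim is trivial because $\mathcal E^{\mathcal S}_{\hat\theta}\le1/2$. So (6) holds.

The parameter $\hat\theta$ is independent of the target data. Theorem 4.1(a), with failure probability $\delta/8$, and (3) then give (5). ∎

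## Appendix D: Proof of Theorem 4.3

### A. Upper Bound

We add a validation step in the manner of [10]. Run (4) with $\Theta_0=\Theta$ and $\delta=1/20$, so that $h\lesssim d$. Train a Helstrom measurement for each $\theta$ on half of the target data, and let $e_\theta$ be the resulting transfer excess risk.

By Hoeffding's inequality, with probability $39/40$ the other half estimates all the risks within $\eta=C\sqrt{d/N^{\mathcal T}}$. Keep $\hat\theta$ unless its validation risk exceeds the smallest one by more than $2\eta$. In that case, use the validation minimizer. The output has excess risk at most

$$\min\{e_{\hat\theta},\ \min_\theta e_\theta+4\eta\}.$$

Theorem 4.2 bounds $e_{\hat\theta}$. Theorem 4.1(a), at a target-optimal parameter, gives $\min_\theta e_\theta\lesssim\sqrt{Q/N^{\mathcal T}}$ with probability $39/40$.

### B. A Common Reduction for the Lower Bounds

We use Assouad's method. Draw $v$ uniformly from $\{0,1\}^n$. The target input is uniform on $\{1,\dots,n\}$, and $c=v_x$ with probability $(1+\varepsilon)/2$, where

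$$\varepsilon\le\tfrac1{10}\min\{1,\sqrt{n/N^{\mathcal T}}\}.$$

In each construction, some embedding and measurement predict $v_x$ exactly. A classifier that outputs $1-v_x$ with probability $q_x$ then has excess risk $\varepsilon\bar q$, where $\bar q=n^{-1}\sum_xq_x$.

When one bit of $v$ is flipped, the two laws of the target data have Kullback–Leibler divergence at most $3\varepsilon^2N^{\mathcal T}/n$. By Pinsker's inequality, their total variation (TV) distance is at most $1/8$. Suppose that the two laws of the source data are within TV distance $1/4$. Then every learner has $\mathbb E\bar q\ge1/4$, so $\Pr(\bar q\ge1/8)\ge1/7$. This implies $\Delta^*\ge\varepsilon/8$.

It now suffices to realize the following three values, up to constants, since their maximum has the claimed order:

$$\varepsilon_1=\min\Big\{1,\sqrt{\tfrac Q{N^{\mathcal T}}}\Big\},\quad\varepsilon_2=\min\Big\{1,\sqrt{\tfrac d{N^{\mathcal T}}},\,D+\sqrt{\tfrac d{N^{\mathcal S}}}\Big\},\quad\varepsilon_3=\min\Big\{1,\sqrt{\tfrac d{N^{\mathcal T}}},\sqrt{\tfrac B{N^{\mathcal S}\ln(e+B/d)}}\Big\}.$$

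For $\varepsilon_1$, take $n=Q$, the single embedding $|x\rangle\langle x|$, a fixed source task supported on one input, and $\varepsilon=\varepsilon_1/10$.

For $\varepsilon_2$, take $n=d$, $\Theta=\{0,1\}^d$, $\rho_\theta(x)=|\theta_x\rangle\langle\theta_x|$, and $\varepsilon=\varepsilon_2/10$. Let the source have the same form as the target, with bias $\varepsilon'=\min\{\varepsilon,\frac1{10}\sqrt{d/N^{\mathcal S}}\}$. The TV condition follows as above. Also $\mathcal E^{\mathcal T}_\theta/\varepsilon=\mathcal E^{\mathcal S}_\theta/\varepsilon'\le1/2$ and $\varepsilon-\varepsilon'\le D$, so the pair is admissible.

### C. The Source Information Term

Let $k=\lfloor(B-1)/d\rfloor$. If $k$ is below a universal constant, then $\varepsilon_3\lesssim\varepsilon_2$, so assume that $k$ is large. Keep the target task and qubit embeddings used for $\varepsilon_2$. They satisfy

$$\mathcal E^{\mathcal T}_\theta\le\varepsilon\,|\theta-v|/d,\tag{13}$$

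where $|\theta-v|$ is the Hamming distance.

Add source inputs $(x,b,i)$ with $x\le d$, $b\in\{0,1\}$ and $i\le k$. Embed such an input as $|x,i\rangle$ if $b=\theta_x$, and otherwise as one common orthogonal state $|\!\perp\rangle$. Then $B^{\mathcal S}_\theta\le dk+1\le B$.

*Two priors.* As in [13], we use two priors whose Poisson mixtures are close. Let

$$f(t)=\operatorname{Re}\big[e^{it}(1-it)^{-4}\big],\qquad t\in\mathbb R.$$

This function is even, and $\int t^2|f|<\infty$. Closing the contour upwards gives $\int f=0$. Rotating to the imaginary axis gives

$$\int|t|f(t)\,dt=-2\int_0^\infty se^{-s}(1+s)^{-4}ds<0 .$$

Normalize the positive and negative parts of $f$ to probability laws $P_0$ and $P_1$. Both are centered and have finite variance. Their absolute first moments $\mu_0,\mu_1$ satisfy $\gamma=\mu_1-\mu_0>0$.

Let $C_1$ exceed both variances. Call a draw $(t_1,\dots,t_k)$ from $P_j^{\otimes k}$ *typical* if

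$$\Big|\frac1k\sum_i|t_i|-\mu_j\Big|\le\frac\gamma8,\qquad\Big|\frac1k\sum_it_i\Big|\le\frac\gamma8,\qquad\frac1k\sum_it_i^2\le C_1 .$$

For large $k$, this has probability at least $0.99$.

*The source task.* Independently for each $(x,b)$, draw $(t_{x,b,i})_i$ from $P_1^{\otimes k}$ if $b=v_x$ and from $P_0^{\otimes k}$ otherwise, conditioned on being typical. Set

$$\lambda=\frac{20N^{\mathcal S}}{dk},\qquad a=\min\Big\{\frac\gamma{8C_1},\ \frac1\gamma,\ \frac1{4\sqrt{\lambda\ln k}}\Big\},\qquad g_{x,b,i}=(1+at_{x,b,i})^2-1 .$$

At input $(x,b,i)$, give label $0$ weight $\lambda(1+g_{x,b,i})$ and label $1$ weight $\lambda$. Divide by the total weight $\Lambda$ to obtain $p^{\mathcal S}$.

*Admissibility.* By typicality, each block $(x,b)$, drawn from $P_j$, satisfies

$$\Big|\frac1k\sum_i|g_{x,b,i}|-2a\mu_j\Big|\le\frac{3a\gamma}8,\qquad\Big|\frac1k\sum_ig_{x,b,i}\Big|\le\frac{3a\gamma}8 .$$

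In particular, $40N^{\mathcal S}\le\Lambda\le6dk\lambda$. Furthermore,

$$\|A^{\mathcal S}_\theta\|_1=\frac\lambda\Lambda\Big(\sum_{x,i}|g_{x,\theta_x,i}|+\Big|\sum_{x,i}g_{x,1-\theta_x,i}\Big|\Big).$$

Changing a coordinate $\theta_x$ from $v_x$ to $1-v_x$ lowers the bracket by at least $k(2a\gamma-4\cdot\frac38a\gamma)=ka\gamma/2$. Hence

$$\mathcal E^{\mathcal S}_\theta\ge\frac{a\gamma}{24d}\,|\theta-v| .$$

Choose $\varepsilon=\min\{a\gamma/24,\ \frac1{10}\sqrt{d/N^{\mathcal T}}\}$, which has the order of $\varepsilon_3$. By (13), the tasks are $0$-dissimilar for every draw.

*The TV condition.* First suppose that the observations are independent Poisson counts with the above weights as means. A label-$0$ count equals $j$ with probability $p_j(t)=e^{-z^2}z^{2j}/j!$, where $z=\sqrt\lambda(1+at)$. These functions are entire in $t$, and

$$\sum_j|p_j(t)|=e^{2(\operatorname{Im}z)^2}.$$

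Shifting the contour to $\operatorname{Im}t=y=1/(4\lambda a^2)$ gives

$$\sum_j\Big|\int f(t)p_j(t)\,dt\Big|\le\frac\pi2\,e^{-y+2\lambda a^2y^2}=\frac\pi2\,e^{-1/(8\lambda a^2)}\le\frac\pi{2k^2}.$$

Flipping $v_x$ exchanges the priors of two blocks. The law of all counts therefore changes by at most $C/k+0.04$ in TV distance, where $0.04$ accounts for conditioning on typicality.

Given the weights, put the Poisson observations in random order and keep the first $N^{\mathcal S}$. This produces an i.i.d. source sample unless there are too few observations. Since $\Lambda\ge40N^{\mathcal S}$, Chebyshev's inequality bounds the probability of that event by $0.03$. The two laws of the source sample are thus within TV distance $C/k+0.1\le1/4$.

The reduction now gives $\Delta^*\gtrsim\varepsilon_3$, which completes the proof. ∎
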